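# The Price of Smoothing a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan and Nolte optimize over an up-monotone convex set, given by a membership oracle, by simulating an oracle for a nearby smooth convex set. We ask how many queries one call of such a simulation needs. The new set in $\mathbf R^n$ must be within a small distance $\epsilon$ of the old one and have curvature at most $1/\rho$. Wrong answers are allowed within a small constant multiple of $\rho$ from its border.

For bodies lying between concentric balls of radii 1 and 2, and $\rho\le\epsilon/4$, the answer is $1+n\rho^2/\epsilon^2$ up to logarithmic factors. The lower bound covers all randomized adaptive procedures and also holds for up-monotone sets. If the ratio of the two radii may be quasi-polynomial in $n$, then every $\rho\ge\epsilon/\mathrm{poly}(n)$ costs $\Omega(n^2/\log n)$ queries per call. This is nearly the cost of optimizing over the body.

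## 1. Introduction

Kannan and Nolte [6] showed that a random greedy algorithm minimizes a linear function over a smooth convex set with $O^*(D^3\delta n/\epsilon^2)$ membership queries. Here $D$ is a diameter and $\delta$ measures the curvature. To treat an up-monotone set $S$ with corners, they pass to the set of all $x$ such that a fixed fraction of a small cube around $x$ lies in $S$. Membership in the new set is tested by sampling.

This leaves two things to be desired. The curvature bound grows polynomially with $n$, and arbitrary convex sets are not covered. Neither defect is forced by geometry: adding a ball of radius $\epsilon$ to any convex set gives curvature at most $1/\epsilon$. In this paper we show that both are forced by the cost of the simulation.

We allow any rule that assigns to $S$ a convex set $S'$ at Hausdorff distance at most $\epsilon$, inside which a ball of radius $\rho\le\epsilon$ rolls freely. Membership in $S'$ is to be decided by a randomized algorithm with $q$ queries to $S$. It may err within distance $\theta\rho$ of the border, where $\theta$ is a small constant. As in [6], each call is answered on its own, without preprocessing.

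Our first result is the lower bound
$$q\ \ge\ \Omega(n\rho^2/\epsilon^2)-O(\log n).$$
It holds for up-monotone sets, and for bodies between the balls of radii 1 and 2 around the origin. So no procedure with polylogarithmically many queries reaches a curvature below $\sqrt n/\epsilon$, up to logarithmic factors. Spending more queries does not improve the overall bound of [6] either. That bound is proportional to $q\delta$, and this product is $\Omega(\sqrt{n/\log n}/\epsilon)$ for every $q\ge1$.

Our second result is a procedure that matches the lower bound for the round bodies just mentioned. For them, and for $q$ between a polylogarithm and $n$, the best curvature obtainable with $q$ queries is
$$\frac1\epsilon\sqrt{\frac nq}$$
up to logarithmic factors.

Finally, we consider bodies with a large ratio $\kappa$ of outer to inner radius. If $\kappa\ge n^{C(1+\ln(\epsilon/\rho))}$ for a certain constant $C$, one call needs $\Omega(n^2/\log n)$ queries. When $\kappa$ is quasi-polynomial and $1/\rho$ is polynomial, it is therefore nearly optimal to solve a complete convex program in every call.

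The $O^*$ notation in our results hides powers of $\log(n\kappa/(\theta\rho))$.

## 2. Comparison

The two ends of our upper bound correspond to known methods for Lipschitz convex functions. Convolution with a ball or a Gaussian gives second derivatives $O(\sqrt n/\epsilon)$ and can be estimated from few values (Duchi, Bartlett and Wainwright [4]). The Moreau envelope gives $O(1/\epsilon)$ and can be estimated from $O^*(n)$ values by gradient-free methods (Nesterov and Spokoiny [11]). No convolution improves on $\sqrt n/\epsilon$ for all such functions [12, Proposition V.2], but this says nothing about nonlinear or adaptive procedures. Samakhoana and Grimmer [14] study optimal smoothings of cones as a question of geometry.

The closest earlier lower bound is due to Kornowski and Shamir [8], and our model is inspired by theirs. Under an invariance assumption, they show that smoothing a *nonconvex* Lipschitz function with polynomially many queries loses a factor of nearly $\sqrt n$. For convex inputs that statement is false, and we know of no earlier trade-off between queries and curvature. Hiding part of a convex function behind a "wall" is an idea of Bubeck et al. [2]. We use a different wall, which is compatible with up-monotonicity.

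The function behind our upper bound is known as local entropy [3]. We evaluate it with the sampler of Lee, Shen and Tian [9]. Gopi, Lee and Liu [5] showed that, for Lipschitz potentials, this sampler needs an almost dimension-free number of function values. We include a short analysis that allows inexact values. What is new here is that these tools give an optimal smoothing procedure.

Convex optimization takes $O^*(n^2)$ membership queries (Lee, Sidford and Vempala [10]). Nearly quadratic lower bounds were recently proved for function values by Kerger [7] and Zhang et al. [17], and for membership by Vempala [16]. They do not give our third result, because the point handed to a smoothing procedure may contain $\Omega(n)$ bits of advice about the body. We need a lower bound that survives a success probability of $(\rho/16\epsilon)^n$. Its proof uses the product partitions of Rademacher and Vempala [13] and, like [17], sums of posterior means.

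## 3. Smoothers

Let $B(x,r)$ be the closed Euclidean ball with center $x$ and radius $r$, and let $B=B(0,1)$.

**Definition 1** *A closed convex set $T$ is $\rho$-smooth if every border point lies on a ball of radius $\rho$ contained in $T$.*

If $\nu$ is the inner unit normal at the border point $p$, this ball is $\{p+y:\ |y|^2\le2\rho\langle y,\nu\rangle\}$. Hence, for $\delta\ge1$, the smoothness condition (2) of [6] is Definition 1 with $\rho=1/(2\delta)$.

Fix an error $\epsilon$, a radius $0<\rho\le\epsilon$, a tolerance $0<\theta\le1/2$ and an advantage $0<\gamma<1/2$. We call $x$ *deep* in $T$ if $B(x,\theta\rho)\subset T$, and *far* from $T$ if $\mathrm{dist}(x,T)\ge\theta\rho$.

**Definition 2** *A smoother with $q$ queries for a class of convex sets consists of a rule and a randomized algorithm.*

- *The rule assigns to each $S$ in the class a $\rho$-smooth set $S'$ with $S\subset S'+\epsilon B$ and $S'\subset S+\epsilon B$.*
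- *Given $x$, the algorithm asks at most $q$ membership queries to $S$. It accepts with probability at least $\frac12+\gamma$ if $x$ is deep in $S'$, and at most $\frac12-\gamma$ if $x$ is far from $S'$.*

Unless stated otherwise, $\gamma=1/6$. The rule is arbitrary, queries may be placed anywhere, and computation is free. The cube of [6] has this form with $q=1$ and a small advantage, which is then amplified by repetition. Some bound on $\theta$ is necessary: for $\theta=1$ and $S'=S+\rho B$ it would be enough to query $x$ itself.

We consider two classes.

- $\mathcal U$ consists of the closed convex sets $S\subset\mathbf R^n_+$ with $S+\mathbf R^n_+\subset S$. A point of $S$ may be given.
- $\mathcal K(\kappa)$ consists of the closed convex sets with $B\subset S\subset\kappa B$.

Both lower bounds start from the following observation.

**Lemma 1** *Suppose $x$ is deep in $S_1'$ and far from $S_2'$. On input $x$, with either of the two oracles, the algorithm queries a point of $S_1\triangle S_2$ with probability at least $2\gamma$.*

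**Proof:** With the same coins, the two runs agree until such a point is queried. Their acceptance probabilities differ by at least $2\gamma$. □

## 4. The lower bound

**Theorem 1** *There are constants $c,C>0$ with the following property. Let $n\ge2$, $\rho\le\epsilon\le10^{-6}$ and $\theta\le10^{-4}$. Every smoother for $\mathcal U$ or for $\mathcal K(2)$ with advantage $\gamma$ satisfies*
$$q\ \ge\ c\,\frac{n\rho^2}{\epsilon^2}-C\ln\frac n\gamma .$$

We construct a set with a ridge in a random direction. To round off the ridge, a smoother has to notice it from a distance of order $\rho$. We will see that this takes many queries.

### 4.1. The hard sets

Let $u=100\epsilon$, $e=\vec1/\sqrt n$ and $d=\lfloor n/2\rfloor$. For a uniformly random $\xi\in\{-1,1\}^d$ let $v=(\xi,-\xi)/\sqrt{2d}$, with a zero appended if $n$ is odd. Then $e$ and $v$ are orthonormal. We choose a convex set $K$ and a point $z_0$ according to the class.

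- For $\mathcal U$, let $K=\mathbf R^n_+$ and $z_0=2000u\vec1$.
- For $\mathcal K(2)$, let $K=\mathrm{conv}(\{0\}\cup B(\frac32e,\frac54))$ and $z_0=-\frac32e$.

In both cases $0\in K$, and
$$12\langle y,e\rangle\ge5|\langle y,v\rangle|\qquad\text{for all }y\in K.\tag{1}$$
Indeed, $|\langle y,v\rangle|\le\sqrt{n/(2d)}\,\langle y,e\rangle$ in the first case, and $\langle y,e\rangle\ge|y|/2$ in the second.

Let $\varphi(y)=\mathrm{dist}(y,K)$, a convex 1-Lipschitz function. For $z\in\mathbf R^n$ define
$$S^\pm=\{y:\ \varphi(y-z)\le12.5u,\ \ \varphi(y-z\pm5uv)\le13u\},\qquad S^0=S^+\cap S^-.$$
All three sets lie between $z+K$ and $z+K+13uB$. We call $z$ *admissible* if $|z-z_0|\le1000u$. For admissible $z$ the three sets belong to the class under consideration. In the case of $\mathcal U$ they all contain the fixed point $3000u\vec1$.

The first lemma says that a fixed query is unlikely to find the ridge.

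**Lemma 2** *Let $w\in\mathbf R^n$ and $0<s\le u$. The event $z+w+sv\in S^+\setminus S^0$ depends only on $v$. Its probability is at most $8\exp(-ds^2/(200u)^2)$.*

**Proof:** Let $F(\lambda)=\varphi(w+\lambda v)$. The event says that
$$F(s)\le12.5u,\qquad F(s+5u)\le13u,\qquad F(s-5u)>13u.$$
The number $5u-s$ is the convex combination of $s$ and $s+5u$ with weight $2s/(5u)$ on $s$. Hence $F(5u-s)\le13u-s/5$.

Write $\psi(\xi)=\varphi(w+(5u-s)v)$. We have shown $\psi(-\xi)-\psi(\xi)>s/5$. So one of these two values is more than $s/10$ away from the median of $\psi$.

By Talagrand's inequality [15], a convex $L$-Lipschitz function of independent random signs deviates from its median by $t$ or more with probability at most $4\exp(-t^2/(16L^2))$. We apply this twice, with $L=5u/\sqrt d$ and $t=s/10$. □

### 4.2. The smoother has to find the ridge

Fix a smoother, a vector $v$ and an admissible $z$. Let $T^0,T^+,T^-$ be the sets assigned to $S^0,S^+,S^-$. Put
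$$p(s,t)=z+sv+(t-12u)e,$$
and let $\Gamma$ be the set of multiples of $10^{-4}\rho$ in $[-2\epsilon,5u]$.

**Lemma 3** *There are a sign $\pm$, an $s\in\{\rho/100,\rho/50\}$ and a $t\in\Gamma$ such that $p(\pm s,t)$ is deep in one of the sets $T^0,T^\pm$ and far from the other.*

**Proof:** Comparing support functions shows that, for $r\ge\epsilon$,
$$B(y,r)\subset S\quad\text{implies}\quad B(y,r-\epsilon)\subset S'.\tag{2}$$
Let $*$ be one of $0,+,-$. Since $\varphi(y)\le|y|$, the set $S^*$ contains $B(z,8u)$. So $T^*$ contains $B(z,8u-\epsilon)$.

Let $\nu^\pm=(12e\mp5v)/13$. By (1), every $y\in S^\pm$ satisfies $\langle y-z\pm5uv,\nu^\pm\rangle\ge-13u$. It follows that a point $p(s,t)$ of $T^\pm$ or of $T^0$ satisfies $12t\mp5s\ge-13\epsilon$. Therefore
$$h^*(s)=\min\{t:\ p(s,t)\in T^*\}$$
is a finite convex function on $[-u,u]$, and $-2\epsilon\le h^*(s)\le5u$ for $|s|\le\epsilon$.

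Let $|s|\le\epsilon$. The set $T^*$ contains $B(z+sv,7.9u)$, whose center lies at most $12.1u$ above the border point $p(s,h^*(s))$ in direction $e$. Hence every inner unit normal $\nu$ at this point has $\langle\nu,e\rangle\ge3/5$. For $t\le5u$ and $\Delta=|t-h^*(s)|$, convexity now gives
$$B(p(s,t),\tfrac35\Delta)\subset T^*\ \text{ if }t>h^*(s),\qquad \mathrm{dist}(p(s,t),T^*)\ge\tfrac35\Delta\ \text{ if }t<h^*(s).\tag{3}$$

We first show that $h^+$ and $h^-$ are steep. The point $p(-u,-u/3)$ has distance less than $12.97u$ from $z-5uv$ and less than $12.38u$ from $z$. So the ball of radius $\epsilon$ around it lies in $S^+$, and (2) gives $h^+(-u)\le-u/3$. Since $h^+(0)\ge-2\epsilon$, the slope of $h^+$ on $[0,u]$ is at least $0.3$. The symmetric statement holds for $h^-$. With $r=\rho/100$ we get
$$h^+(2r)-h^+(r)+h^-(-2r)-h^-(-r)\ \ge\ 0.6\,r.\tag{4}$$

Next we use the smoothness of $T^0$. Let $\nu$ be the inner unit normal at $p(0,h^0(0))$ and let $m=-\langle v,\nu\rangle/\langle e,\nu\rangle$, so that $|m|\le4/3$. For $|s|\le\rho/12$, the vector $y=sv+(ms+4s^2/\rho)e$ satisfies
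$$|y|^2\le4s^2\le2\rho\langle y,\nu\rangle.$$
Thus $h^0(s)\le h^0(0)+ms+4s^2/\rho$. Together with $2h^0(0)\le h^0(r)+h^0(-r)$ this yields
$$h^0(2r)-h^0(r)+h^0(-2r)-h^0(-r)\ \le\ 32r^2/\rho=0.32\,r.\tag{5}$$

By (4) and (5), there are a sign and an $s\in\{r,2r\}$ with
$$|h^0(\pm s)-h^\pm(\pm s)|\ge0.07r=7\cdot10^{-4}\rho.$$
Some $t\in\Gamma$ lies between these two values, at distance at least $3\cdot10^{-4}\rho$ from both. The lemma follows from (3). □

**Proof of Theorem 1:** We may assume $\epsilon/\rho\le\sqrt n$, since otherwise the claim is trivial for $c\le1\le C$. Then $|\Gamma|=O(\sqrt n)$.

Choose $z$ from $N(z_0,\tau^2I)$, independently of $v$, where $\tau^2=2(200u)^2/d$. As $n\le3d$, Markov's inequality shows that $z$ is admissible with probability at least $3/4$.

Fix $s\in\{\rho/100,\rho/50\}$, $t\in\Gamma$ and the coins of the algorithm. We treat the sign $+$; the other sign is symmetric. The input is $x=p(s,t)$. Over all sequences of answers, the algorithm can query at most $2^q$ points, and these depend on $x$ alone. Such a point $y$ equals $z+w+sv$ with
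$$w=y-x+(t-12u)e.$$
Let $E$ be the event that one of these points lies in $S^+\setminus S^0$. It is determined by $(x,v)$.

Let $P$ be the law of $(x,v)$. Let $Q$ be the law under which $v$ is as before, but $x$ is drawn independently from $N(z_0+(t-12u)e,\tau^2I)$. Lemma 2 gives $Q(E)\le2^{q+3}\exp(-2s^2/\tau^2)$. Given $v$, the two laws of $x$ are Gaussians whose means differ by $sv$, so $\mathbf E_Q(dP/dQ)^2=\exp(s^2/\tau^2)$. By the Cauchy–Schwarz inequality,
$$P(E)\le2^{(q+3)/2}\exp(-s^2/(2\tau^2)).$$

We average over the coins and sum over the $4|\Gamma|$ choices of the sign, $s$ and $t$. Lemmas 1 and 3 give
$$\tfrac34\cdot2\gamma\ \le\ 4|\Gamma|\,2^{(q+3)/2}\exp\Big(-\frac{(\rho/100)^2}{2\tau^2}\Big).$$
Since $\tau^2=O(\epsilon^2/n)$, the theorem follows by taking logarithms. □

## 5. A matching smoother

**Theorem 2** *Let $\kappa\ge1$, $\epsilon\le1/3$ and $\rho\le\epsilon/\kappa^2$. There is a smoother for $\mathcal K(\kappa)$ with*
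$$q=O^*\Big(\frac{\kappa^6}{\theta}\cdot\frac{n\rho^2}{\epsilon^2}+\frac{\kappa^4}{\theta^2}\Big).$$

For $\kappa=2$ and constant $\theta$ this is $O^*(1+n\rho^2/\epsilon^2)$, which matches Theorem 1.

### 5.1. The smooth set

Let $f(x)=\min\{t\ge0:x\in tS\}$. This function is convex and 1-Lipschitz, and it can be evaluated by binary search. With $\xi$ a standard Gaussian vector, define
$$a=2\kappa\rho,\qquad\sigma=\min\Big\{a,\frac{\epsilon}{\kappa\sqrt n}\Big\},\qquad M(x)=-\frac{\sigma^2}{a}\ln\mathbf E\exp\Big(-\frac a{\sigma^2}f(x+\sigma\xi)\Big).$$
Let $S'=\{x:M(x)\le1\}$ and $\alpha=\theta\rho/(2\kappa)$.

We use three standard facts (see [1]). Suppose a probability measure $\mu$ has density $\exp(-V)$ with $V$ $\beta$-strongly convex, and $\psi$ is $L$-Lipschitz. Let $\mu_\psi$ be the probability measure proportional to $\exp(-\psi)\mu$. Then
$$\mathbf E_\mu\exp(\psi-\mathbf E_\mu\psi)\le\exp\Big(\frac{L^2}{2\beta}\Big),\qquad\mathrm{Var}_\mu\psi\le\frac{L^2}\beta,\qquad W_2(\mu,\mu_\psi)\le\frac L\beta.\tag{6}$$
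Here $W_2$ is the quadratic Wasserstein distance. The last bound combines the transportation inequality with the logarithmic Sobolev inequality.

**Lemma 4** *The set $S'$ is $\rho$-smooth and has Hausdorff distance at most $\epsilon$ from $S$. If $x$ is deep in $S'$, then $M(x)\le1-\alpha$. If $x$ is far from $S'$, then $M(x)\ge1+\alpha$.*

**Proof:** A convolution of log-concave functions is log-concave, so $M$ is convex. Differentiating twice gives $\nabla^2M=(I-\Sigma/\sigma^2)/a$ for a covariance matrix $\Sigma$. Hence $\nabla^2M\preceq I/a$. Jensen's inequality and (6) give
$$f(x)-\frac a2\le\mathbf Ef(x+\sigma\xi)-\frac a2\le M(x)\le\mathbf Ef(x+\sigma\xi)\le f(x)+\sigma\sqrt n.$$
Thus $|M-f|\le\epsilon/\kappa$ and $(1-\epsilon/\kappa)S\subset S'\subset(1+\epsilon/\kappa)S$. This proves the bound on the distance.

A border point $b$ of $S'$ has $|b|\le4\kappa/3$, and $M(0)\le1/3$. So
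$$\frac{M(b)-M(0)}{|b|}\ge\frac1{2\kappa}.$$
Convexity along rays from the origin now gives the two claims about $M(x)$, and also $|\nabla M(b)|\ge1/(2\kappa)$. Finally,
$$M(b+y)\le1+\langle\nabla M(b),y\rangle+\frac{|y|^2}{2a}.$$
So $S'$ contains a ball through $b$ of radius $a|\nabla M(b)|\ge\rho$. □

### 5.2. Deciding membership

We reject at once if $|x|>2\kappa$. Otherwise it suffices to estimate $M(x)$ with error less than $\alpha$.

Let $L=a/\sigma\ge1$ and $G(y)=f(x+\sigma y)/\sigma$. For $0\le\lambda\le L$ let $\pi_\lambda$ have density proportional to $\exp(-\lambda G(y)-|y|^2/2)$. Differentiating $\ln\mathbf E\exp(-\lambda G(\xi))$ in $\lambda$ shows that
$$M(x)=\frac\sigma L\int_0^L\mathbf E_{\pi_\lambda}G\,d\lambda.\tag{7}$$
We sample from $\pi_\lambda$ by the random local search of Figure 1. For a large constant $C$, its parameters are
$$\Lambda=\lceil C\ln(n\kappa/\theta)\rceil,\qquad h=\frac1{8L^2\Lambda},\qquad k=\Big\lceil\frac2h\ln\frac{10a}\alpha\Big\rceil.$$

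```
Procedure Sample(λ)
begin
    Draw y from N(0, I);
    Repeat k times
        Draw z from N(y, hI);
        Let μ_z = N(z/(1+h), hI/(1+h)) and draw y₀ from μ_z;
        Repeat
            Draw y from μ_z;
            Keep y with probability min{1, exp(λG(y₀) − λG(y) − 1)};
        Until y is kept;
    Return y;
end;
```
*Figure 1. The procedure Sample*

Let $\nu_z$ be the probability measure proportional to $\exp(-\lambda G)\mu_z$. In the *ideal* procedure, the inner loop is replaced by an exact sample from $\nu_z$.

**Lemma 5** *The output of the ideal procedure has $W_2$-distance at most $\alpha/(10\sigma)$ from $\pi_\lambda$.*

**Proof:** If $y$ has law $\pi_\lambda$ and $z$ is drawn from $N(y,hI)$, then $\nu_z$ is the conditional law of $y$ given $z$. So $\pi_\lambda$ is stationary.

The potential of $\nu_z$ is $(1+1/h)$-strongly convex. It differs from that of $\nu_{z'}$ by an affine function with Lipschitz constant $|z-z'|/h$. By (6), $W_2(\nu_z,\nu_{z'})\le|z-z'|/(1+h)$. Hence every round contracts $W_2$ by the factor $1/(1+h)$. Again by (6), the initial distance is at most $L$, and $L(1+h)^{-k}\le\alpha/(10\sigma)$. □

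**Lemma 6** *Suppose the inner loop is aborted after $10\Lambda$ trials, and the values of $\lambda G$ have errors at most $\exp(-\Lambda)$. For every $z$, the result has total variation distance $O(\exp(-\Lambda/2))$ from $\nu_z$.*

**Proof:** Let $X=\lambda G-\mathbf E_{\mu_z}\lambda G$. By (6), $\mathbf E_{\mu_z}\exp(tX)\le\exp(t^2/(16\Lambda))$ for all real $t$. Call a point typical if $|X|\le1/2$. The other points have $\mu_z$-measure at most $2\exp(-\Lambda)$. By the Cauchy–Schwarz inequality and $\mathbf E_{\mu_z}\exp(-X)\ge1$, they have $\nu_z$-measure at most $2\exp(-\Lambda/2)$.

Suppose that $y_0$ is typical, the values are exact and the loop is not aborted. For typical $y$, the exponent in Figure 1 lies in $[-2,0]$. So the minimum with 1 reduces only the weight of points that are not typical. The law of the kept point therefore dominates $\nu_z$ on the typical points, and is within $2\exp(-\Lambda/2)$ of $\nu_z$.

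Each trial succeeds with probability at least $1/10$, so an abort has probability at most $\exp(-\Lambda)$. The errors in the values change each of the at most $10\Lambda$ probabilities by at most $2\exp(-\Lambda)$. □

**Proof of Theorem 2:** Let $J=\lceil10a/\alpha+100\sigma^2/\alpha^2\rceil$. We compute $y_j=\mathrm{Sample}(jL/J)$ independently for $j=1,\dots,J$, and estimate $M(x)$ by $\frac\sigma J\sum_jG(y_j)$.

With the ideal procedure there are three sources of error.

- By (6), the integrand of (7) is 1-Lipschitz in $\lambda$. So the Riemann sum errs by at most $a/J\le\alpha/10$.
- Exact samples from the $\pi_\lambda$ give a standard deviation of at most $\sigma/\sqrt J\le\alpha/10$.
- By Lemma 5, using the procedure in place of exact samples adds at most $\alpha/10$ in root mean square.

So the error is below $0.9\alpha$ with probability at least $8/9$. We evaluate the final average to within $\alpha/20$.

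Since $a/\alpha=4\kappa^2/\theta$ and $L^2\le1+4\kappa^4n\rho^2/\epsilon^2\le1+4n$, the total number of rounds is
$$Jk=O^*\Big(L^2\frac a\alpha+\frac{a^2}{\alpha^2}\Big)=O^*\Big(\frac{\kappa^6n\rho^2}{\theta\epsilon^2}+\frac{\kappa^4}{\theta^2}\Big).$$
From the definitions of $J$ and $k$, this number is also at most $\Lambda(n\kappa/\theta)^{O(1)}$.

We abort if one of the underlying standard Gaussian vectors has length more than $\sqrt n+\sqrt{2\Lambda}$. For each of them this has probability at most $\exp(-\Lambda)$. By Lemma 6, for large $C$ the real and ideal runs can be coupled to agree with probability at least $8/9$. So the answer is correct with probability at least $7/9$.

All points at which $f$ is evaluated have length $(n\kappa/\theta)^{O(1)}$. Each of the $O(\Lambda)$ values in a round therefore takes $O(\log(n\kappa/(\theta\rho)))$ queries. □

## 6. Arbitrary convex bodies

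Theorem 2 depends polynomially on $\kappa$. There is a second smoother whose cost depends only on $\log\kappa$. Take $S'=S+\rho B$ and compute $\mathrm{dist}(x,S)$ to within $\theta\rho/2$. This is a convex program, and the algorithm of [10] solves it with $O^*(n^2)$ queries. The next theorem shows that for large $\kappa$ the quadratic cost is unavoidable, even if we accept a radius much smaller than $\epsilon$.

**Theorem 3** *There are constants $c,C>0$ such that the following holds for all large $n$. Let $\rho\le\epsilon\le1$, $\theta\le1/2$ and $\kappa\ge n^{C(1+\ln(\epsilon/\rho))}$. Every smoother for $\mathcal K(\kappa)$ needs $q\ge cn^2/\ln n$ queries.*

The body will have a thin tip that is hard to find. The smooth set must contain a ball of radius $\rho$ near the tip. By guessing a point of this ball, we turn a smoother into a search algorithm with a small success probability.

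### 6.1. A search problem

Let $d=n-1$ and $k=\lfloor d/4\rfloor$. Let $V$ consist of $k$ independent standard Gaussian vectors $v_1,\dots,v_k\in\mathbf R^d$. A *test* is a pair $(w,t)$. Its answer is the least $i$ with $\langle v_i,w\rangle<t$, or "none". A test *wins* if $|w|\le4$, $t=1/4$ and the answer is "none".

**Lemma 7** *Let $c_0=10^{-8}$ and let $d$ be large. An algorithm that makes $N\le c_0d^2/\ln d$ tests wins with probability at most $\exp(-c_0d)$.*

**Proof:** We may assume that the algorithm is deterministic. It has at most $(k+1)^N$ leaves, and the inputs reaching a leaf form a product set $R=R_1\times\dots\times R_k$. Let $W$ be the union of the winning leaves, and suppose $P(W)>\exp(-c_0d)$. We estimate the conditional mean of
$$Z=\sum_{i\ne j}\langle v_i,v_j\rangle$$
in two ways.

Let $R$ be a winning leaf of positive probability, and let $m_i=\mathbf E[v_i\mid R]$. By Jensen's inequality,
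$$\exp(|m_i|^2)\le\mathbf E[\exp\langle m_i,v_i\rangle\mid R]\le\exp(|m_i|^2/2)/P(R_i).$$
Thus $\sum_i|m_i|^2\le2\ln(1/P(R))$. The winning test has $\langle m_i,w\rangle\ge1/4$ for all $i$, so $|\sum_im_i|\ge k/16$. The $v_i$ are independent given $R$, and hence
$$\mathbf E[Z\mid R]=\Big|\sum_im_i\Big|^2-\sum_i|m_i|^2\ \ge\ \frac{k^2}{256}-2\ln\frac1{P(R)}.$$
Given $W$, the leaf has entropy at most $N\ln(k+1)\le c_0d^2$. Averaging over the winning leaves gives
$$\mathbf E[Z\mid W]\ \ge\ k^2/256-2c_0d^2-2c_0d.\tag{8}$$

On the other hand, $Z$ is a Gaussian quadratic form of trace zero. Its eigenvalues are $k-1$, with multiplicity $d$, and $-1$, with multiplicity $(k-1)d$. Let $\lambda=\sqrt{c_0}/k$. From $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$ we get $\ln\mathbf E\exp(\lambda Z)\le2\lambda^2dk^2=2c_0d$. Jensen's inequality gives
$$\lambda\,\mathbf E[Z\mid W]\le2c_0d+\ln(1/P(W))\le3c_0d.$$
So $\mathbf E[Z\mid W]\le3\sqrt{c_0}\,dk$. As $d/5\le k\le d/4$, this contradicts (8). □

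To reduce the success probability further, we nest $\ell$ independent copies $V_1,\dots,V_\ell$ of the problem.

Let $w(V)$ be the shortest solution of the equations $\langle v_i,w\rangle=1$, $i\le k$. Call $V$ *regular* if $|w(V)|\le2$ and $|v_i|\le d$ for all $i$. The formula for the mean of an inverse Wishart matrix gives $\mathbf E|w(V)|^2=k/(d-k-1)\le1/2$. By Markov's inequality, $V$ is regular with probability at least $1-1/8-k/d\ge1/2$.

For regular $V$, the function
$$H(w)=\max\Big\{|w|-3,\ \max_i\big(\tfrac12-\langle v_i,w\rangle\big)\Big\}$$
is convex and $d$-Lipschitz, with $H(0)=1/2$ and $H(w(V))=-1/2$. If $H(w)\le1/4$, then the test $(w,1/4)$ wins.

Suppose all $V_j$ are regular, and let $H_j$ be their functions. For $y\in\mathbf R^d$ put
$$y_1=y,\qquad y_{j+1}=8d\,(y_j-w(V_j)),\qquad g(y)=\max\Big\{0,\ \max_{j\le\ell}d^{-3j}H_j(y_j)\Big\}.$$
The function $g$ is convex. Let $\tau=d^{-3\ell}/4$.

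**Lemma 8** *For large $d$, the function $g$ has the following properties.*

1. *It vanishes at some point of length at most 3.*
2. *If $g(y)\le\tau$, then $H_j(y_j)\le1/4$ for all $j$. In particular, $|y|\le4$.*
3. *If $H_j(y_j)>1/4$, the terms with index greater than $j$ can be dropped from $g(y)$.*
4. *$g(y)\le(1+d|y|)/d^3$.*

**Proof:** If $|y_{j+1}|\le3$, then $|y_j-w(V_j)|\le1/(2d)$. In that case $H_j(y_j)\le0$, and so $|y_j|\le3$. Starting from $y_\ell=w(V_\ell)$ we obtain the first property. The second is immediate.

Let $\bar H_j=\max\{H_j(y_j),1/4\}$. Since $|y_j|\le\bar H_j+3$,
$$\bar H_{j+1}\le\tfrac12+8d^2(\bar H_j+5)\le d^3\bar H_j.$$
So $d^{-3j}\bar H_j$ does not increase with $j$. This gives the last two properties. □

**Proposition 1** *Suppose an algorithm asks $q\le c_0d^2/(2\ln d)$ questions of the form "is $g(y)\le t$?". The probability that all $V_j$ are regular and some question has $g(y)\le\tau$ is at most $\exp(-c_0d\ell)$.*

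**Proof:** We simulate the algorithm in stages. In stage $j$ we know $V_1,\dots,V_{j-1}$ and make tests on $V_j$ only.

Given a question $(y,t)$, we compute $y_j$ and make the test $(y_j,1/4)$. If it wins, $V_j$ is revealed and we treat the same question in stage $j+1$. (We give up if $V_j$ is not regular.) If it does not win, then $H_j(y_j)>1/4$. By property 3, one more test, namely $(y_j,\frac12-d^{3j}t)$, then determines the answer.

Every stage uses at most $2q$ tests, and $V_j$ is independent of everything seen before stage $j$. By Lemma 7, all $\ell$ stages are won with probability at most $\exp(-c_0d\ell)$. If all $V_j$ are regular, the simulation is faithful, and by property 2 a question with $g(y)\le\tau$ wins all remaining stages. □

### 6.2. From smoothing to search

**Proof of Theorem 3:** For regular $V_1,\dots,V_\ell$ define
$$S_1=\Big\{(y,t)\in\mathbf R^d\times\mathbf R:\ |y|\le4,\ \ \frac{4\epsilon}\tau\,g(y/\epsilon)\le t\le\frac4\tau+2\Big\},\qquad S_2=S_1\cap\{t\ge4\epsilon\}.$$
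By property 4, $g(y/\epsilon)\le1/\epsilon$ for $|y|\le4$. So both sets contain the unit ball around the fixed point $(0,4/\tau+1)$. They lie within distance $4/\tau+5\le n^{4\ell}$ of this point. After a fixed translation they belong to $\mathcal K(n^{4\ell})$.

We call the last coordinate the height. By property 1, $S_1$ has a point of height 0. So a lowest point $p$ of $S_1'$ has height at most $\epsilon$. It is within distance $\epsilon$ of a point $(y,t)\in S_1$ with $0\le t\le2\epsilon$. Property 2 gives $|y|\le4\epsilon$, and hence $|p|\le6\epsilon$.

By smoothness, $S_1'$ contains a ball $B(b,\rho)$ through $p$. Every $x\in B(b,\rho/2)$ is deep in $S_1'$, lies in $B(0,8\epsilon)$ and has height at most $5\epsilon/2$. All points of $S_2'$ have height at least $3\epsilon$, so $x$ is far from $S_2'$.

Now run the algorithm of the smoother with the oracle for $S_1$, on a uniformly random $x\in B(0,8\epsilon)$. Each membership query is answered by one question about $g$. A point $(y,t)$ of $S_1\setminus S_2$ has $g(y/\epsilon)<\tau$. By Lemma 1, the event of Proposition 1 has probability at least
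$$2^{-\ell}\cdot\Big(\frac\rho{16\epsilon}\Big)^n\cdot\frac13 .$$
Let $\ell=\lceil C'(1+\ln(\epsilon/\rho))\rceil$ for a large constant $C'$. For large $n$ this probability exceeds $\exp(-c_0d\ell)$. Therefore $q>c_0d^2/(2\ln d)$. □

## 7. Open Problems

For up-monotone sets we have proved only the lower bound. Their corners can be as sharp as that of the orthant, and Theorem 2 does not cover them. We do not know whether $O^*(1+n\rho^2/\epsilon^2)$ queries suffice for this class.

Theorems 1 and 2 match when $\kappa$ and $\theta$ are constants. The right dependence on these two parameters is open. The dependence on $\theta$ matters for local search, whose steps are much shorter than $\rho$.

Finally, all our bounds concern a single call. A local search makes many calls at nearby points, and it would be interesting to know how much a smoother can save by remembering its earlier queries.

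## References

[1] S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis 10*, 2000.

[2] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *Proc. of NeurIPS*, 2019.

[3] P. Chaudhari, A. Oberman, S. Osher, S. Soatto, and G. Carlier. Deep relaxation: partial differential equations for optimizing deep neural networks. *Research in the Mathematical Sciences 5*, 2018.

[4] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization 22*, 2012.

[5] S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *Proc. of COLT*, 2022.

[6] R. Kannan and A. Nolte. Local search in smooth convex sets. *Proc. of 39th FOCS*, 1998.

[7] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. *arXiv:2607.13335*, 2026.

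[8] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research 23*, 2022.

[9] Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *Proc. of COLT*, 2021.

[10] Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *Proc. of COLT*, 2018.

[11] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics 17*, 2017.

[12] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. *arXiv:2306.16371*.

[13] L. Rademacher and S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. *Advances in Mathematics 219*, 2008.

[14] T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. *arXiv:2508.06681*, 2025.

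[15] M. Talagrand. A new look at independence. *Annals of Probability 24*, 1996.

[16] S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. *arXiv:2609.30215*, 2026.

[17] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. *arXiv:2607.16558*, 2026.
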